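# A sharp SNR threshold for attaining the Cramér–Rao bound with inspiral signals that have many free phase coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanolin, Vitale and Makris expand the variance of a maximum likelihood estimator (MLE) in inverse powers of the signal-to-noise ratio (SNR). They compare the first two orders to predict when the Cramér–Rao lower bound (CRLB) is attained, and find that timing needs a much larger SNR when other parameters are unknown. We determine this SNR in a limit of many parameters.

The noise is Gaussian, and the phase is a post-Newtonian power series with $D\to\infty$ free coefficients. The phase is searched over $N$ radians, where $\sqrt D\log^3D\le\log N=o(D)$. The density of squared SNR in the variable $f^{1/3}$ is positive, Lipschitz, and smallest at an edge of the band.

Under these assumptions the threshold is $\rho_c=D\sqrt{\text{mean density}/\text{smallest density}}$. At any fixed multiple of $\rho_c$ above one, the MLE of the arrival time attains the CRLB. At any fixed multiple below one, the worst case error of every estimator exceeds the CRLB by more than any power of $D$. The second order criterion is met as soon as the SNR is much larger than $\sqrt{D\log D}$, and every fixed order of the expansion is negligible on both sides of the threshold.

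## I. Introduction

The parameters of an inspiralling binary are measured mainly through the phase of its gravitational wave signal. In Gaussian noise the matched filter gives their MLE. Its accuracy is usually quoted as the CRLB, the square root of a diagonal element of the inverse Fisher matrix. This is correct for loud signals, so one needs to know how loud is enough.

The literature approaches this question (a) numerically and (b) analytically. Simulations show large departures from the Fisher prediction at moderate SNR [2]. Bayesian bounds were applied to chirps in [3], and the distribution of the stationary points of the likelihood was studied in [4, 5]. Corrections to the CRLB in inverse powers of the SNR $\rho$ were obtained in [6, 7], and by Zanolin, Vitale and Makris [1], with extensions in [8].

In [1] the requirement that the second order be small compared with the first is proposed as a necessary condition for attaining the CRLB. For the arrival time alone it compares $\rho^2$ with the kurtosis of the spectrum. For a neutron star binary it gives an SNR near 2 with one unknown parameter, and near 15 with four. The authors report that the condition reproduces the SNR range found in simulations, and suggest that higher orders may account for the remaining error.

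This raises two questions. How does the required SNR grow with the number of unknown parameters? And can further orders of the expansion find it?

In this paper we answer both for a post-Newtonian (PN) phase with $D\to\infty$ free coefficients, under the assumptions on the spectrum and the search range stated in Section II. The required SNR is an explicit constant times $D$. The lower bound holds for all estimators, biased or not, and the MLE achieves it. The second order condition falls short by a factor of order at least $\sqrt{D/\log D}$, and no fixed number of further orders detects the threshold.

Thresholds are familiar in nonlinear modulation, and Merhav [9] describes them as phase transitions caused by a distant template overtaking the true one. Here the best template has a match tending to one on both sides of the threshold. Estimators for polynomial phase signals, and their thresholds, have been studied at fixed degree [10]. We know of no earlier result that locates the threshold for attaining the CRLB as the degree grows.

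In Section II we describe the waveform and the noise. Section III gives the size of every order of the expansion, and Section IV gives the threshold. Section V contains the conclusions. The proofs are in the appendices.

## II. Inspiral phase waveform in additive colored Gaussian noise

On a fixed band $0<f_{low}\le f\le f_{cut}$ we take

$$h(f)=\mathcal A(f)e^{i\psi(f)},\qquad \psi(f)=\sum_{j=0}^{D-1}\theta_j f^{(j-5)/3}. \tag{2.1}$$

The amplitude $\mathcal A$ is known. The $\theta_j$ are independent unknowns, as in multiparameter tests of PN theory [11]. Logarithmic terms are omitted, or are known and included in $\mathcal A$.

The coefficient $\theta_0$ measures the chirp mass, $\theta_5$ is the constant phase, and $\theta_8=2\pi t$ defines the arrival time. We estimate $\theta_k$ for a fixed $k\ne5$.

The noise is stationary and Gaussian with one sided spectrum $S_h$. Put $v=f^{1/3}$ and map the range of $v$ affinely onto $x\in I=[-1,1]$. The SNR $\rho$ and a probability measure $\mu$ on $I$ are defined by

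$$\rho^2d\mu=\frac{4|h(f)|^2}{S_h(f)}\,df,\qquad d\mu=w(x)\,dx .$$

**Assumption on the spectrum.** The density $w$ is fixed, positive and Lipschitz, and takes its minimum $w_*$ at an endpoint of $I$.

The last condition holds whenever $w$ is monotone or has a single peak. We orient $x$ so that $w(1)=w_*$.

Let $V$ be the space of phases (2.1), and let $\Theta_N=\{\psi\in V:\|\psi\|_\infty\le N\}$. The MLE $\hat\psi$ is any maximizer of the likelihood over $\Theta_N$. The true phase lies in $\Theta_{N/2}$.

**Assumption on the search range.** As $D\to\infty$,

$$\sqrt D\,\log^3D\le\log N=o(D). \tag{2.2}$$

We write $\|\cdot\|$ for the norm of $L^2(\mu)$. After whitening the data and subtracting the true phase from all templates, the log-likelihood is, up to a constant,

$$\Lambda(\psi)=-u(\psi)+\rho W(e^{i\psi}),\qquad u(\psi)=\rho^2\!\int(1-\cos\psi)\,d\mu=\frac{\rho^2}{2}\|e^{i\psi}-1\|^2. \tag{2.3}$$

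Here $W(g)$ is centered, Gaussian and real-linear in $g$, with variance $\|g\|^2$. Its values on real and on imaginary functions are independent.

The Fisher form is $\rho^2\|\psi\|^2$. Let $\sigma$ be the CRLB for $\theta_k$. There is then a unit vector $q\in V$ such that

$$\theta_k/\sigma=\rho\,\ell(\psi),\qquad \ell(\psi)=\int q\psi\,d\mu .$$

We also use an orthonormal basis $\varphi_j$ of $V$, the orthogonal projection $\Pi$ onto $V$, and $K=\sum_j\varphi_j^2$.

## III. Expansions for the variance of the MLE to all orders

**Theorem 1.** *Under the assumption on the spectrum, for fixed large $D$ and fixed $N$, the error of the MLE has an asymptotic expansion*

$$\mathbb E(\hat\theta_k-\theta_k)^2\sim\sigma^2\Big(1+\sum_{n\ge1}c_n\rho^{-2n}\Big),\qquad\rho\to\infty .$$

*With constants $C$ and $C_n$ independent of $D$,*

$$c_1=\int q^2K\,d\mu\le CD\log D,\qquad |c_n|\le D^{2n-1/2}(\log D)^{C_n}.$$

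The quantity $c_1/\rho^2$ is the ratio of the second order to the first that is used in [1]. If the arrival time were the only unknown we would have $K=q^2$, and $c_1$ would be the kurtosis of the spectrum.

The second order condition therefore holds once $\rho\gg\sqrt{D\log D}$. When $\rho$ is any fixed multiple of $D$, each term $c_n\rho^{-2n}$ tends to zero.

## IV. Necessary SNR in the full parameter space

Define

$$\rho_c=\frac{D}{\sqrt{2w_*}} . \tag{4.1}$$

**Theorem 2.** *Under both assumptions of Section II, let $\rho=\lambda\rho_c$ with $\lambda>0$ fixed, and let $D\to\infty$.*

*(a) If $\lambda<1$, there is $c>0$ such that*

$$\inf_{\tilde\theta}\ \sup_{\psi\in\Theta_{N/2}}\mathbb P_\psi\Big(|\tilde\theta-\theta_k|>\sigma\, e^{c(\log N)^2/D}\Big)\to1,$$

*where the infimum is over all estimators.*

*(b) If $\lambda>1$, then uniformly over true phases in $\Theta_{N/2}$ the normalized error $(\hat\theta_k-\theta_k)/\sigma$ of the MLE converges in law to a standard normal variable, and its mean square tends to one.*

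*(c) For every $\lambda>0$, the match $\int\cos(\hat\psi-\psi)\,d\mu$ tends to one in probability.*

By (2.2), the factor in (a) is at least $\exp(c\log^6D)$. Thus for $\lambda<1$ the matched filter recovers almost all the SNR, and every fixed truncation of the expansion predicts the CRLB. Yet no estimator comes within a power of $D$ of the CRLB.

Since $w$ has mean $1/2$ on $I$, we always have $\rho_c\ge D$, with equality for constant $w$. In terms of the waveform, $\rho>\rho_c$ reads

$$12\big(f_{cut}^{1/3}-f_{low}^{1/3}\big)\min_{f\in\{f_{low},f_{cut}\}}\frac{f^{2/3}|h(f)|^2}{S_h(f)}>D^2 .$$

This condition involves the spectrum only at the edges of the band.

**Example.** For $|\mathcal A|\propto f^{-7/6}$ in white noise, $w\propto v^{-5}$. With $a=(f_{cut}/f_{low})^{1/3}$,

$$\rho_c=\tfrac12D\sqrt{a+a^2+a^3+a^4}.$$

A band of three octaves gives $\rho_c\approx2.74D$.

The constant in (4.1) has an informal explanation. Extending the band by $dx$ multiplies the Fisher determinant by about $e^{D^2dx/2}$. Following the phase into the new piece therefore takes $D^2dx/4$ nats of information. That piece can carry at most $\rho^2w\,dx/2$ nats. For $\rho<\rho_c$ the edge of the band is lost, and the CRLB is very sensitive to that loss.

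This balance resembles the data rate condition for tracking an unstable system over a noisy channel [12]. A related exponent of order $D^2$ governs the singular integral in Tarry's problem [13].

## V. Conclusions

For the family (2.1), under the assumptions of Section II, the SNR needed to attain the CRLB is asymptotic to $D/\sqrt{2w_*}$. This holds for the arrival time and for every other fixed coefficient except the constant phase. It gives a precise form to the observation of [1] that unknown parameters raise the necessary SNR. It also limits the method: in this family no fixed order of the variance expansion for that coefficient can certify the CRLB.

The results are asymptotic in $D$ and concern free coefficients. They give no numerical threshold for the 3.5PN family with two masses. The case $\lambda=1$ and search ranges smaller than (2.2) remain open.

## Appendix A: Properties of the phase polynomials

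Throughout, $D$ is large, $L=\log D$, and $\mathcal P_D$ denotes the real polynomials of degree below $D$. We put $x=\cos\vartheta$ and $s=\sin\vartheta+1/D$. Lebesgue measure in $x$ is $|\cdot|$. The point where $v=0$ is $x_0$, so $|x_0|>1$.

Constants $C,c$ do not depend on $D$. We write $X\lesssim Y$ for $X\le CL^CY$. "With high probability" means outside an event of probability $O(e^{-L^3})$.

**Classical inequalities** [14]. Let $Q\in\mathcal P_D$, and let $J$ be an interval of length at least one.

- (Remez) For $F\subset J$, $\sup_J|Q|\le T_D(2|J|/|F|-1)\sup_F|Q|$, where $T_D$ is the Chebyshev polynomial. For $J=I$ and $|I\setminus F|\le\delta\le1$ the factor is at most $e^{2D\sqrt\delta}$.
- (Markov, Nikolskii) $\sup_J|Q'|\le CD^2\sup_J|Q|$ and $\sup_J|Q|\le CD\|Q\|_{L^2(J)}$.
- (Bernstein) The $m$th derivative of $Q(\cos\vartheta)$ is bounded by $D^m\sup_I|Q|$. At complex points within $r\le1$ of $J$, $|Q|\le e^{CD\sqrt r}\sup_J|Q|$.

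**Size of the CRLB.** Let $J$ have endpoints near $\pm1$, and let $x$ be near $x_0$. Let $y$ be the image of $x$ under the affine map from $J$ to $I$, and put $R(J,x)=|y|+\sqrt{y^2-1}$.

The $n$th orthonormal Legendre polynomial equals $(c(y)+o(1))(y+\sqrt{y^2-1})^n$, locally uniformly in complex $y\notin I$, with $c(y)\neq0$ [15, Theorem 8.21.1]. Differentiating and summing squares gives, uniformly in $J$ and $x$ for fixed $m$,

$$\sup_{P\in\mathcal P_D}\frac{|P^{(m)}(x)|}{\|P\|_{L^2(J)}}\asymp D^mR(J,x)^D. \tag{A1}$$

Each $\psi\in V$ equals $v^{-5}P$ with $P\in\mathcal P_D$, and $\theta_k$ is a fixed multiple of $P^{(k)}(x_0)$. Hence $\rho\sigma\asymp D^kR^D$, where $R=R(I,x_0)>1$.

**Pointwise bounds.** Take $\varphi_j=v^{-5}p_j$, where the $p_j$ are the orthonormal polynomials of the positive Lipschitz weight $v^{-10}w$. Korous's theorem bounds $|p_j|$ by a constant times the sum of the moduli of the orthonormal Legendre polynomials of degrees $j$ and $j-1$. This gives $\varphi_j^2\le C/s$ [15, Theorems 7.1.3 and 7.3.3].

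By (A1), $|\ell(\varphi_j)|\le CR^{j-D}$. Since $q=\sum\ell(\varphi_j)\varphi_j$,

$$q^2\le C/s,\qquad K\le CD/s,\qquad\int s^{-2}d\mu\le CL. \tag{A2}$$

Let $\zeta=\sum_jW(i\varphi_j)\varphi_j$, so that $\zeta(x)$ has variance $K(x)$. Use Gaussian tails on a grid of mesh $D^{-10}$, and Markov's inequality between grid points. With high probability,

$$\|\zeta\|^2\le2D,\qquad\zeta^2\lesssim D/s,\qquad\|\zeta^2\|\lesssim D,\qquad\|q\zeta\|\lesssim\sqrt D. \tag{A3}$$

**Determinants.** Heine's formula for the Gram determinant of the monomials on a set $F$ is

$$G(F)=\frac1{D!}\int_{F^D}\prod_{i<j}(x_i-x_j)^2\,dx .$$

The map $x\mapsto|F\cap(-\infty,x]|$ preserves measure on $F$ and does not increase distances. Together with scaling, this gives

$$G(F)\ge(|F|/2)^{D^2}G(I),\quad\text{with equality for intervals.} \tag{A4}$$

For disjoint $E$ and $F$, let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the form $\int_EQ^2dx$ relative to $\int_FQ^2dx$. Then

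$$\prod_i(1+\nu_i)=G(E\cup F)/G(F). \tag{A5}$$

**Oscillation.** For $\Delta\in V$ write $\Delta'=v^{-6}Q_\Delta$, with $Q_\Delta\in\mathcal P_D$. The function $\Delta'$ has at most $D$ monotone pieces. Suppose $|\Delta'|\ge cD^{10}$ on a union $F$ of at most $D^3$ intervals. Integration by parts on each piece gives

$$\Big|\int_F\cos\Delta\,d\mu\Big|\le CD^{-7}. \tag{A6}$$

## Appendix B: Derivation of the expansions

We first reduce the expansion to the inversion of one map. The density that appears is Pázman's density for regression models of zero Riemannian curvature [4].

The field $X(\psi)=W(e^{i\psi})$ is stationary on $V$, and

$$\nabla\Lambda/\rho=\nabla X-\rho\Phi,\qquad\Phi(\psi)=\Pi\sin\psi .$$

At each point $\nabla X$ is standard normal and independent of the Hessian of $X$. The covariance $\mathbb E X_{ab}X_{cd}$ is symmetric in all four indices. In Wick's formula for a minor of the Hessian, exchanging the columns of two paired rows therefore changes only the sign. So every nonempty minor has mean zero.

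By the Kac–Rice formula [16], the critical points of $\Lambda$, counted with the sign of $\det(-\nabla^2\Lambda)$, have mean density

$$\det(\rho\nabla\Phi)\,\gamma(\rho\Phi),$$

where $\gamma$ is the standard normal density. On a small ball about zero this is the density of $\Phi^{-1}(\zeta/\rho)$.

Suppose the $C^2$ norm of $X$ on the search region is below $c\rho$, with $c$ small depending on $D$ and $N$. Then the ball contains exactly one critical point, and it is the MLE modulo $2\pi$.

The opposite event has probability exponentially small in $\rho^2$. Its contribution to the Kac–Rice integral is exponentially small too. Where $\Phi$ is not small, this follows from the factor $\gamma(\rho\Phi)$. Elsewhere, conditioning on the gradient shifts $X$ by only $O(\rho\|\Phi\|)$.

The expansion therefore exists. It is obtained by taking expectations term by term in the square of $\rho\ell(\sum_m\rho^{-m}g_m)$, where the series solves

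$$\psi=\zeta/\rho+\Pi(\psi-\sin\psi).$$

Only odd $m$ occur, with $g_1=\zeta$ and $g_3=\Pi\zeta^3/6$. Thus

$$c_1=2\,\mathbb E\,\ell(g_1)\ell(g_3)=\int q^2K\,d\mu,$$

which is at most $CDL$ by (A2).

For $m\ge3$, $g_m$ is a fixed linear combination of terms $\Pi(g_{m_1}\cdots g_{m_p})$ with $p\ge3$ and $\sum m_i=m$. On $V$ we have $\|g\|_\infty\le CD\|g\|$.

Assume (A3). We claim that a product of at least two of the $g$'s, with indices adding to $m$, has norm $\lesssim D^{m-1}$. The claim implies $\|g_m\|\lesssim D^{m-1}$ and $\|g_m\|_\infty\lesssim D^m$ for $m\geq3$. To prove it by induction, take the $L^2$ norm of one factor of index at least three, or else of $\zeta^2$. Bound the remaining factors uniformly.

Now consider $\int q\,g_{m_1}\cdots g_{m_p}d\mu$ with $p\ge3$. If some factor is $\zeta$, use $\|q\zeta\|\lesssim\sqrt D$. Otherwise use $\|qg_{m_1}\|\lesssim D^{m_1-1/2}$. In both cases the claim applies to the remaining product, and

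$$|\ell(g_m)|\lesssim D^{m-3/2}\qquad(m\ge3).$$

The same bound holds in root mean square, since always $|\ell(g_m)|\le D^{C}\|\zeta\|^m$. Finally, $\ell(g_1)$ is standard normal and

$$c_n=\sum_{m+m'=2n+2}\mathbb E\,\ell(g_m)\ell(g_{m'}).$$

This proves Theorem 1. ∎

## Appendix C: Derivation of the lower bound

We construct a random phase that is nearly zero on most of the band and hard to distinguish from noise on the rest. We then apply a second moment argument restricted to typical noise, a device used for other models in [17].

Fix $\lambda<1$ and $\epsilon>0$ with $(1+\epsilon)^2\lambda^2<1-2\epsilon$.

### 1. The prior

Put

$$\delta=\Big(\frac{\log N}{4D}\Big)^2,\qquad B=[-1,1-\delta],\qquad J=[1-\delta,1],\qquad d=D-6 .$$

Then $\delta\to0$ and $D\delta\ge L^6/16$.

For either sign of $x_0$ we have $\log R(B,x_0)\ge\log R+\beta\delta$, with a constant $\beta>0$. By (A1) there is $\Psi\in V$ with $\|\Psi1_B\|=1$ and $\ell(\Psi)\ge ce^{\beta D\delta}$.

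Let $Q$ be a standard Gaussian vector in $\mathcal P_d\subset L^2(B,dx)$, with covariance kernel $K_B$. Let $z$ be an independent standard normal variable. Since $V$ contains all polynomials of degree at most $d$, we may take as the true phase

$$\psi(x)=D^{-3}\Big(\int_{-1}^xQ+z\Psi(x)\Big).$$

We have $\mathbb E\|\psi1_B\|^2\le CD^{-5}$, which has two consequences.

- By the Nikolskii and Remez inequalities, $\|\psi\|_\infty\le e^{2D\sqrt\delta}=\sqrt N$ with probability tending to one.
- Replacing the phase of the signal on $B$ by zero changes the joint law of $\psi$ and the data by at most $\rho\,\mathbb E\|\psi1_B\|=o(1)$ in total variation.

We make this replacement, and put $\tau=e^{\beta D\delta/2}$. It suffices to show that, under this prior, the probability that an estimator lies within $\tau\sigma$ of $\theta_k$ tends to zero, uniformly over estimators.

### 2. Two independent phases rarely agree

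Divide $J$ into intervals, called blocks, each of the same squared SNR $S\in[L^2,2L^2]$. Each block has length at least $b=S/(\rho^2\max_Jw)$.

Let $\Delta=\psi-\tilde\psi$ be the difference of two independent draws from the prior. Fix a grid of spacing $D^{-8}$. Call a block *active* if it contains a grid point where $|\Delta'|\le D^{10}$. Let $m$ be the number of active blocks.

The set $\{|\Delta'|\le D^{10}\}$ meets the inactive blocks in $O(D^2)$ intervals, each of length at most $D^{-8}$. Applying (A6) to the rest of these blocks gives

$$\rho^2\int_{\text{inactive blocks}}\cos\Delta\,d\mu\le1. \tag{C1}$$

**Lemma 1.** *For integers $j\ge L^3$,*

$$\mathbb P(m\ge j)\le\exp\Big(-\frac{(1-2\epsilon)jS}{2\lambda^2}\Big).$$

*Proof.* We may assume there are at least $j$ blocks. Put $r=(1-\epsilon)jb\le\delta$ and $J_r=[1-\delta,1-\delta+r]$. Let $\nu_i$ be the eigenvalues for $J_r$ relative to $B$ on $\mathcal P_d$.

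Suppose $P\in\mathcal P_d$ vanishes to order $n_0$ at $1-\delta$. Bernstein's inequality and the Schwarz lemma on the disc of radius $er$ give

$$\sup_{J_r}|P|\le CDe^{CD\sqrt r-n_0}\|P\|_{L^2(B)}.$$

Take $n_0=\lceil C'\sqrt{jS}\rceil$ with $C'$ large. The minimax principle gives $\nu_i\le1/D$ for $i>n_0$. Also $n_0=o(j)$ and $n_0L=o(jS)$.

Let $n\le n_0$ be the number of $\nu_i\ge1$. By (A4) and (A5),

$$\nu_1\cdots\nu_n\ge\Gamma:=e^{-1}2^{-n_0}(1+r/2)^{d^2}.$$

The $n$th elementary symmetric function of the $\nu_i$ equals $\frac1{n!}\int_{J_r^n}\det[K_B(x_i,x_l)]\,dx$. So there are deterministic points $x_1<\dots<x_n$ in $J_r$ at which this determinant is at least $\Gamma$.

The standard integration formula for the reproducing kernel reads

$$\det[K_B(x_i,x_l)]=\text{const}\cdot\prod_{i<l}(x_i-x_l)^2\int_{B^{d-n}}\prod_{i,p}(x_i-t_p)^2\prod_{p<p'}(t_p-t_{p'})^2\,dt .$$

Hence the determinant is also at least $\Gamma$ at any points satisfying

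$$y_i\ge x_i,\qquad y_i-y_l\ge x_i-x_l\quad(i>l). \tag{C2}$$

If $m\ge j$, number the active blocks from left to right. Choose a grid point $y_i$ with $|\Delta'(y_i)|\le D^{10}$ in the active block numbered

$$\lceil(x_i-1+\delta)/b\rceil+2i .$$

These numbers are at most $j$. Since every block has length at least $b$, the points satisfy (C2).

There are at most $D^{8n}$ tuples of grid points. Fix one satisfying (C2), and condition on the two values of $z$. The vector $(\Delta'(y_i))$ is Gaussian with covariance $2D^{-6}[K_B(y_i,y_l)]$. Bounding its density and summing over tuples gives

$$\mathbb P(m\ge j)\le D^{Cn}\Gamma^{-1/2}\le\exp\big(Cn_0L-(1-o(1))D^2r/4\big).$$

Since $2\rho^2w_*=\lambda^2D^2$, we have $D^2r/4=(1-o(1))(1-\epsilon)jS/(2\lambda^2)$. ∎

### 3. The second moment

Let $\mathbb P_0$ be the law with phase zero on $B$ and no signal on $J$. The likelihood ratio $\mathcal L_\psi$ with respect to $\mathbb P_0$ is a product of independent factors, one for each block. Under $\psi$, the logarithm of each factor is normal with mean $S/2$ and variance $S$.

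Let $\mathcal T_\psi$ be the event that every factor is at most $e^{(1+\epsilon)S/2}$. Under $\psi$ it fails with probability at most $D^2e^{-\epsilon^2S/8}=o(1)$.

Consider $\mathbb E_0[\mathcal L_\psi\mathcal L_{\tilde\psi}1_{\mathcal T_\psi}]$, which factors over the blocks. An active block contributes at most $e^{(1+\epsilon)S/2}$. On an inactive block we drop the restriction, and the contribution is $\exp(\rho^2\int_{\rm block}\cos\Delta\,d\mu)$. By (C1),

$$\mathbb E_0[\mathcal L_\psi\mathcal L_{\tilde\psi}1_{\mathcal T_\psi}]\le e^{1+(1+\epsilon)mS/2}.$$

Let $p$ be the probability, averaged over the prior, that $\mathcal T_\psi$ holds and $|\tilde\theta-\theta_k|\le\tau\sigma$. The same estimate can succeed for both $\psi$ and $\tilde\psi$ only if $\rho|\ell(\Delta)|\le2\tau$. The Cauchy–Schwarz inequality under $\mathbb P_0$ therefore gives

$$p^2\le\mathbb E\Big[1_{\{\rho|\ell(\Delta)|\le2\tau\}}\,e^{1+(1+\epsilon)mS/2}\Big].$$

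Lemma 1 and the choice of $\epsilon$ give $\mathbb E\,e^{(1+\epsilon)^2mS/2}\le e^{CL^5}$. The bounded density of $z$ gives

$$\mathbb P(\rho|\ell(\Delta)|\le2\tau)\le CD^2e^{-\beta D\delta/2}.$$

By Hölder's inequality, $p^2\le\exp(CL^5-cD\delta)\to0$. Since $D\delta=(\log N)^2/(16D)$, this proves Theorem 2(a). ∎

## Appendix D: Derivation of the MLE error above the threshold

We use (2.3), so the true phase is zero. The search region contains $\Theta_{N/2}$ and lies in $\Theta_{2N}$. The noise events below do not depend on the true phase, which gives uniformity. We assume $\lambda>1$ except in the proof of part (c).

### 1. Uniform control of the noise

Consider the functions $ge^{i\psi}1_F$ and $g\psi1_F$, where $g\in\{\pm1,\pm i,\pm q,\pm iq\}$, $\psi\in\Theta_{e^D}$, and $F$ is a union of at most $D^2$ intervals. Let $\mathcal G$ consist of the sums of at most three of them.

The metric entropy of $\mathcal G$ at scale $\eta\le1$ is at most $CD^3\log(2/\eta)$. Apply the Dudley and Borell inequalities [16]. Outside one event of probability $e^{-D^2}$, which we discard, $|W(g-g')|\le D^{-15}$ whenever $g,g'\in\mathcal G$ and $\|g-g'\|\le D^{-20}$.

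Say that a subclass has *entropy $H$* if it has a $D^{-20}$-net of at most $e^H$ elements. For $H+t\le D^4$, a union bound shows that, except with probability $2e^{-t}$,

$$|W(g)|\le\sqrt{2(H+t)}\,\|g\|+D^{-10} \tag{D1}$$

throughout the subclass. Unless stated otherwise we take $t=L^4$, which allows polynomially many applications.

The class $\{e^{i\psi}-1:\psi\in\Theta_{2N}\}$ has entropy $CD\log(DN)=o(D^2)$. Taking $t=DL$ gives

$$\Lambda(\psi)-\Lambda(0)\le-u(\psi)+o(D)\sqrt{u(\psi)}+o(1).$$

Hence $u(\hat\psi)=o(D^2)$. This holds for every $\lambda>0$ and proves Theorem 2(c).

### 2. Cells

For an integer $U$, let $\mathcal S_U=\{\Delta\in\Theta_{3N}:u(\Delta)\le U\}$. Suppose $D^{0.1}\le U\le DL^3$ and $\Delta\in\mathcal S_U$. By (A6) and the Remez inequality,

$$\big|\{|Q_\Delta|>D^{10}\}\big|\le CU/D^2,\qquad\|Q_\Delta\|_\infty\le e^{C\sqrt U}. \tag{D2}$$

Put $M=\lceil U^{0.7}\rceil$. Divide $0\le\vartheta\le\pi$ into equal *cells* of length between $M/D$ and $2M/D$.

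On each cell, take the first $10M$ Taylor terms of $Q(\cos\vartheta)$ about the center. By Bernstein's inequality this approximation $Q^\circ$ satisfies

$$|Q-Q^\circ|\le e^{-M}\|Q\|_\infty\qquad(Q\in\mathcal P_D). \tag{D3}$$

For a cell $\alpha$, let $j_\alpha$ be its rank counted from the nearer end. Let $u_\alpha$ be the part of $u(\Delta)$ coming from $\alpha$ and its neighbors. Then $\sum u_\alpha\le3U$. If $j_\alpha\ge3$, then $\sin\vartheta\asymp j_\alpha M/D$ on $\alpha$ and its neighbors.

**Lemma 2.** *Let $\Delta\in\mathcal S_U$, $j_\alpha\ge3$ and $u_\alpha\le j_\alpha MU^{-0.1}$. Put $\eta_\alpha^2=u_\alpha/(j_\alpha M)+D^{-100}$. Then on $\alpha$, for some integer $p$,*

$$|d\Delta/d\vartheta|\le CD\eta_\alpha,\qquad|\Delta-2\pi p|\le C\eta_\alpha .$$

*Proof.* We have $d\Delta/d\vartheta=-v^{-6}T$, where $T=\sin\vartheta\,Q_\Delta(\cos\vartheta)$ is a trigonometric polynomial of degree at most $D$.

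Fix $\vartheta_0\in\alpha$ with $|T(\vartheta_0)|\ge D^{-50}$. Let $\vartheta_1\in\mathbb R$ maximize $|T(\vartheta)|\exp(-|D(\vartheta-\vartheta_0)|^{3/4})$. Then $|T(\vartheta_1)|\ge|T(\vartheta_0)|$, and (D2) gives $D|\vartheta_1-\vartheta_0|\le CU^{2/3}=o(M)$. By subadditivity of the power $3/4$,

$$|T(\vartheta)|\le|T(\vartheta_1)|\exp(|D(\vartheta-\vartheta_1)|^{3/4})\qquad(\vartheta\in\mathbb R).$$

The functions $e^{\pm iDz}T(z)$ are bounded and analytic in the respective half planes. Their log moduli are thus bounded by the Poisson integrals of their boundary values. It follows that $|T(z)|\le C|T(\vartheta_1)|$ for $|z-\vartheta_1|\le2/D$.

By Cauchy's estimate, $T/T(\vartheta_1)\in[1/2,2]$ on an interval of length $c/D$ about $\vartheta_1$. This interval lies in $\alpha$ and its neighbors, and has squared SNR comparable to $j_\alpha M$.

On this interval $\Delta$ is monotone, with slope comparable to $|T(\vartheta_1)|$. The mean of $1-\cos$ over any interval of length $l$ is at least $c\min(1,l^2)$. Therefore

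$$u_\alpha\ge c\,j_\alpha M\min\big(1,|T(\vartheta_1)|^2/D^2\big).$$

Since $u_\alpha=o(j_\alpha M)$, the first bound follows.

Every subinterval of $\alpha$ of length $1/D$ contains a point where $1-\cos\Delta\le C\eta_\alpha^2$. The first bound now gives the second. The integer $p$ is constant because $\eta_\alpha=o(1)$. ∎

### 3. The noise on a lost part of the band

The next lemma is where the constant in (4.1) enters.

**Lemma 3.** *Fix $U$ and $n$ in one of two cases.*

*(i) $A=I$, $n=D$ and $1\le U\le D^2/4$.*

*(ii) $D^{0.1}\le U\le DL^3$, and $A$ ranges over the unions of $n/M\geq1$ cells.*

*Except with probability $e^{-nL}$,*

$$\rho W\big(e^{i\chi}(e^{i\Delta}-1)1_A\big)\le\big(\lambda^{-1}+CU/D^2\big)U+C\sqrt{UnL}$$

*for all such $A$, all $\chi\in\Theta_D$, and all $\Delta\in\mathcal S_U$ with $|Q_\Delta|\le D^{10}$ off $A$.*

*Proof.* In case (i) put $Q^\circ=Q$. In both cases the set $\{x\in A:|Q_\Delta^\circ|>D^{10}\}$ has at most $Cn$ components. Enlarge it to a set $E\subset A$ by moving their endpoints outward to a fixed grid of mesh $D^{-8}$, which includes the ends of the cells.

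By (D2) and (D3), $|Q_\Delta|\le2D^{10}$ off $E$. By (A6),

$$\rho^2\mu(E)\le U+1,\qquad\text{so}\qquad\frac{|E|}2\le\frac{U+1}{\lambda^2D^2}. \tag{D4}$$

There are at most $D^{Cn}$ pairs $(A,E)$. Fix one, and split the function in the statement into

$$g_1=e^{i(\chi+\Delta)}1_E,\qquad g_2=e^{i(\chi+\Delta)}1_{A\setminus E}-e^{i\chi}1_A .$$

Then $\rho\|g_1\|\le\sqrt{U+1}$ and $\rho\|g_2\|\le C\sqrt U$.

There is a subspace of $\mathcal P_D$, of codimension at most $Cn$, on which

$$\sup_A|Q|\le D^{-100}\|Q\|_{L^2(I\setminus E)}. \tag{D5}$$

In case (i) take the zero subspace. In case (ii) take those $Q$ with $Q^\circ=0$ on $A$. To check (D5), note that $|Q|\le D\|Q\|_{L^2(I\setminus E)}$ outside a set of measure $|E|+D^{-2}$. The Remez inequality gives $\|Q\|_\infty\le e^{C\sqrt U}\|Q\|_{L^2(I\setminus E)}$, and (D3) applies.

The polynomial $Q_\Delta$ lies in the ball $\|Q\|_{L^2(I\setminus E)}\le3D^{10}$. The images of this ball in $L^2(E)$ and $L^2(A\setminus E)$ are ellipsoids. By (D5), each has at most $Cn$ semiaxes longer than $D^{-80}$.

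The semiaxes of the second ellipsoid are at most $3D^{10}$. Those of the first are $3D^{10}\sqrt{\nu_i}$, where (A4) and (A5) give

$$\prod_i(1+\nu_i)\le(1-|E|/2)^{-D^2}.$$

At scale $D^{-30}$, their covering numbers are thus at most $D^{Cn}(1-|E|/2)^{-D^2/2}$ in $L^2(E)$ and $D^{Cn}$ in $L^2(A\setminus E)$.

To recover $e^{i\Delta}$ from $Q_\Delta$, we also specify $\Delta$ modulo $2\pi$, to accuracy $D^{-30}$, at one point of each component. This costs a factor $D^{Cn}$. By (D3), so does specifying $\chi$ on $A$.

The class of the $g_2$ therefore has entropy $CnL$. By (D4), the class of the $g_1$ has entropy $H$ with

$$2H\le\lambda^{-2}(U+1)(1+CU/D^2)+CnL .$$

Apply (D1) with $t=C'nL$, and sum the failure probabilities over $(A,E)$. ∎

Use case (i) with $\chi=0$, for every $U$ between $DL^2$ and a small multiple of $D^2$. When $U-1<u(\psi)\le U$, it gives $\Lambda(\psi)<\Lambda(0)$. We already know that $u(\hat\psi)=o(D^2)$. Hence

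$$u(\hat\psi)\le DL^2\quad\text{except with probability }e^{-D}. \tag{D6}$$

### 4. The MLE is close to the linear estimate

Let $\xi=\zeta/\rho$ and assume (A3). Then $\xi$ lies in the search region, and

$$\xi^2\lesssim1/(Ds)\le1,\qquad\rho\|\xi^2\|\lesssim1,\qquad\|q\xi\|\lesssim D^{-1/2}. \tag{D7}$$

By (D6), $u(\hat\psi-\xi)\le2u(\hat\psi)+2u(\xi)\le3DL^2$. We now show that with high probability

$$u(\hat\psi-\xi)\le D^{0.1}. \tag{D8}$$

Let $D^{0.1}\le U\le DL^3$, and let $\Delta\in\mathcal S_U$ have $u(\Delta)>U-1$. Let $A$ be the union of the cells with $j_\alpha\le U^{0.2}$ or $u_\alpha>U^{0.8}$. It consists of $n/M$ cells, with $n\asymp U^{0.9}$.

Lemma 2 applies to every other cell. In particular, $|Q_\Delta|\le D^{10}$ off $A$.

Define $\tilde\Delta=0$ on $A$. On each component of $I\setminus A$, put $\tilde\Delta=\Delta-2\pi p$ with the integer from Lemma 2. Then $|\tilde\Delta|\le CU^{-0.05}$ and $\rho^2\|\tilde\Delta\|^2\le3U$.

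We estimate $\Lambda(\xi+\Delta)-\Lambda(\xi)$ in four parts.

*The signal.* We have

$$\cos(\xi+\Delta)-\cos\xi=\cos\Delta-1-\xi\sin\Delta+O(\xi^2|e^{i\Delta}-1|).$$

After integration against $\rho^2d\mu$, the last term is $\lesssim\sqrt U$ by (D7).

Next replace $\sin\Delta$ by $\tilde\Delta$. On $A$ this costs $\lesssim\sqrt{nU}$, since $\rho^2\|\xi1_A\|^2\lesssim n$. Off $A$ it costs $\lesssim U^{0.95}$. The signal part is therefore

$$-U-\rho^2\!\int\xi\tilde\Delta\,d\mu+o(U).$$

*The noise on $A$.* By Lemma 3(ii), this is at most $(\lambda^{-1}+o(1))U$.

*The linear noise off $A$.* Together with the integral just obtained, this is

$$\rho W(i\tilde\Delta)-\rho^2\!\int\xi\tilde\Delta\,d\mu=\rho W\big(i(1-\Pi)\tilde\Delta\big).$$

Let $V_A$ be spanned by $V1_{I\setminus A}$ and the indicators of the components of $I\setminus A$. It contains $\tilde\Delta$, and $\dim V_A\le D+n$. The projection of $\varphi_j$ onto $V_A$ is $\varphi_j1_{I\setminus A}$.

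The supremum of $W(i(1-\Pi)g)$ over unit vectors $g\in V_A$ thus has mean square

$$\dim V_A-\sum_j\|\varphi_j1_{I\setminus A}\|^2=\dim V_A-D+\int_AK\,d\mu\le Cn .$$

By Gaussian concentration and a union bound over at most $D^n$ sets $A$, this supremum is $\lesssim\sqrt n$ for all $A$ with high probability. The contribution is $\lesssim\sqrt{nU}$, which is $o(U)$.

*The remaining noise off $A$.* On a cell $\alpha$ the remainder is $e^{i\xi}(e^{i\tilde\Delta}-1)-i\tilde\Delta$. By Lemma 2 and (D7), its modulus is at most

$$(|\xi|+|\tilde\Delta|)|\tilde\Delta|\lesssim\sqrt{(1+u_\alpha)/(j_\alpha M)}\;|\tilde\Delta| .$$

On this cell, $\xi$ and $\tilde\Delta$ are restrictions of elements of $V$ bounded by $D$ on $\alpha$ and by $e^{C\sqrt U}$ on $I$. By (D3), the class of all such remainders has entropy $CML$.

Now use (D1) and $\rho\|\tilde\Delta1_\alpha\|\le C\sqrt{u_\alpha}$. The total over the cells outside $A$ is

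$$\lesssim1+\sum_\alpha\sqrt{u_\alpha(1+u_\alpha)/j_\alpha}\lesssim\sqrt U+U^{0.9}.$$

Adding the four parts gives

$$\Lambda(\xi+\Delta)-\Lambda(\xi)\le-(1-\lambda^{-1}-o(1))U<0 .$$

A union bound over $U$ and $n$ proves (D8).

### 5. The error in one coefficient

Now take $U=\lceil D^{0.1}\rceil$ and $\Delta=\hat\psi-\xi$. Lemma 2 applies to all cells with $j_\alpha\ge U^{0.4}$. Their union is $I_1=[-1+\delta_1,1-\delta_1]$, with $\delta_1\le CD^{-1.78}$.

Subtract a multiple of $2\pi$ from $\hat\psi$ so that $\Delta=o(1)$ on $I_1$. This changes neither the likelihood nor $\hat\theta_k$. By (D2), $\|\hat\psi\|_\infty\le e^{C\sqrt U}=o(N)$, so $\hat\psi$ is an interior maximum.

First we express $\ell(\Delta)$ through $\sin\Delta$. Let $q_1\in V$ satisfy $\ell(\psi)=\int_{I_1}q_1\psi\,d\mu$ for all $\psi\in V$.

For $\psi=v^{-5}P$, put $\tilde P(x)=P((1-\delta_1)x)$. Since the weight is Lipschitz and positive, $\|v^{-5}\tilde P\|\le(1+C\delta_1)\|\psi1_{I_1}\|$. Also

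$$P^{(k)}(x_0)=(1-\delta_1)^{-k}\tilde P^{(k)}\big(x_0/(1-\delta_1)\big).$$

The mean value theorem, and (A1) for the derivative of order $k+1$, give $\|q_11_{I_1}\|\le1+CD\delta_1$. Because $\int_{I_1}q_1q\,d\mu=1$, it follows that $\|q_11_{I_1}-q\|^2\le CD\delta_1$.

Using $\rho^2\|\Delta1_{I_1}\|^2\le3U$ and $\|q\|_\infty\le C\sqrt D$, we obtain

$$\rho\Big|\ell(\Delta)-\int q\sin\Delta\,d\mu\Big|\le C\sqrt{D\delta_1U}+C\rho\sqrt D\,(U/\rho^2+\delta_1)\le CD^{-0.28}. \tag{D9}$$

Next we use the likelihood equation in the direction $q$:

$$\rho\int q\sin\hat\psi\,d\mu=W(iqe^{i\hat\psi}). \tag{D10}$$

Let $Z=W(iq)=\rho\ell(\xi)$, which is standard normal. We have

$$\sin\hat\psi=\xi+\sin\Delta+O(|\xi|^3+|\xi||e^{i\Delta}-1|).$$

By (D7), the left side of (D10) equals $Z+\rho\int q\sin\Delta\,d\mu$, up to an error $\lesssim\sqrt{U/D}$.

The right side of (D10) equals $Z-W(q\xi)+W(iqg)$, where $g=e^{i\hat\psi}-1-i\xi$. Since $W$ on real functions is independent of $\xi$, with high probability $|W(q\xi)|\lesssim\|q\xi\|\lesssim D^{-1/2}$.

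For the last term, $|g|\le|e^{i\Delta}-1|+\xi^2$ gives $\rho\|g\|\lesssim\sqrt U$. By (D3), the possible functions $iqg1_\alpha$ on one cell form a class of entropy $CM\sqrt U\le CM^2$. By (A2), $\sum_\alpha\sup_\alpha q^2\lesssim D$. Then (D1) and the Cauchy–Schwarz inequality give

$$|W(iqg)|\lesssim M\sqrt D\,\sqrt U/\rho\lesssim D^{-0.38}.$$

Combining these estimates with (D9), we find that with high probability

$$|\rho\ell(\hat\psi)-Z|=\rho|\ell(\Delta)|\le D^{-1/4}.$$

This proves the convergence in law.

### 6. The mean square

It remains to bound the contribution of the exceptional event, whose probability is $O(e^{-L^3})$.

When (D6) holds, (D2) gives $|Q_{\hat\psi}|\le D^{10}$ off a set of measure $CL^2/D$. Apply the Remez and Markov inequalities on the smallest interval containing $I$ and $x_0$. They give

$$|Q_{\hat\psi}^{(k)}(x_0)|\le D^C\,T_D(|x_0|+CL^2/D)\le R^De^{CL^2}.$$

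Since $k\ne5$, the left side is a fixed nonzero multiple of $|\hat\theta_k|$. By (A1), $\rho|\ell(\hat\psi)|\le e^{CL^2}$. When (D6) fails, we still have $\rho|\ell(\hat\psi)|\le2\rho N$.

The exceptional event therefore contributes at most

$$Ce^{CL^2-L^3}+4\rho^2N^2e^{-D}=o(1)$$

to the normalized mean square error. This proves Theorem 2(b). ∎
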